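\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\poly}{poly}

\title[Semidefinite programs as games]{Every semidefinite program reduces to a semidefinite game with a unique equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
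We prove that semidefinite programming and semidefinite zero-sum games are equivalent without any constraint qualification. From an arbitrary primal-dual pair of rational semidefinite programs, we construct in polynomial time a symmetric game whose payoff tensor has entries $-1,0,1$ and which has exactly one Nash equilibrium. After a rescaling, the entries of this equilibrium show whether each program is infeasible, unbounded, or has an attained or an unattained optimal value. They contain certificates, the finite optimal values, and optimal solutions of maximal rank whenever optimal solutions exist.

This completes the almost equivalence theorem of Ickstadt, Theobald and Tsigaridas. The best previous reduction, by Elliott, Ickstadt, Theobald and Tsigaridas, needs a constraint qualification and a payoff whose bit size can be exponential. Our main tool is a deterministic construction which isolates one relative interior point of an arbitrary spectrahedron.
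\end{abstract}

\maketitle

\section{Introduction}

With a linear program $\min\{c^Tx : Ax\ge b,\ x\ge0\}$, Dantzig \cite{dantzig} associated the symmetric zero-sum game with payoff matrix
\[
\begin{pmatrix}0&A^T&-c\\-A&0&b\\c^T&-b^T&0\end{pmatrix}.
\]
If an optimal strategy $(x,y,t)$ has $t>0$, then $x/t$ and $y/t$ solve the program and its dual. For $t=0$ the strategy may be uninformative. This gap was closed by Adler \cite{adler}, and further complete reductions are given in \cite{adler-stengel,brooks-reny,stengel}.

In the semidefinite games of Ickstadt, Theobald and Tsigaridas \cite{itt}, a strategy is a positive semidefinite matrix of trace one. These authors extended Dantzig's game to the pair of semidefinite programs (SDPs)
\begin{align}
&\inf_X\,\{\langle C,X\rangle : \langle A_i,X\rangle\ge b_i,\ 1\le i\le m,\ X\succeq0\},\tag{P}\\
&\sup_y\,\Big\{b^Ty : C-\sum_{i=1}^m y_iA_i\succeq0,\ y\ge0\Big\},\tag{D}
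\end{align}
where $A_1,\dots,A_m,C$ are symmetric $n\times n$-matrices. By \cite[Theorem~5.3]{itt}, an optimal strategy $\diag(X,y,t)$ of their game yields optimal solutions if $t>0$, and it shows that (P) or (D) is infeasible if $b^Ty>\langle C,X\rangle$. They asked whether the remaining case can be handled as for linear programs. We give a reduction that has no exceptional case.

Three lines of earlier work are relevant.
\smallskip

\noindent
(1) The closest result is due to Elliott, Ickstadt, Theobald and Tsigaridas \cite{eitt}, who generalized the game of von Stengel \cite{stengel}. Their game has value zero if and only if (P) and (D) have optimal solutions with equal values, and then it provides such solutions. It provides an infeasibility certificate if one of the programs has a strictly unbounded direction. Programs with a duality gap or an unattained optimum are not solved. Moreover, one payoff is a bound on the size of a solution, and its bit size can be exponential. An almost equivalence for general cones was obtained by Dimou \cite{dimou}.
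\smallskip

\noindent
(2) Ramana \cite{ramana} found an exact dual of polynomial size for every SDP. De Klerk, Roos and Terlaky \cite{krt} combined it with self-dual embeddings. Permenter, Friberg and Andersen \cite{pfa} and Louren\c{c}o, Muramatsu and Tsuchiya \cite{lmt} solve arbitrary SDPs through sequences of well-behaved problems, each built from exact solutions of the preceding ones.
\smallskip

\noindent
(3) Small SDPs can express doubly exponential numbers, see \cite{ramana,tv}. Bodirsky, Loho and Skomra \cite{bls} used quantifier elimination and a primal-dual squaring chain to remove an infinitely large parameter from an SDP. We adapt their method in Section~\ref{se:unique}.
\smallskip

\noindent
{\bf Our contributions.}
1. Every rational pair (P), (D) is reduced in polynomial time to a single symmetric game with payoffs in $\{-1,0,1\}$. The game has exactly one Nash equilibrium, and this equilibrium solves both programs completely. As in Dantzig's game, recovery consists of dividing by one entry. See Theorem~\ref{th:main}(a).
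\smallskip

\noindent
2. The uniqueness rests on an isolation theorem. Every solvable linear matrix inequality can be extended to one of polynomial size which has exactly one solution, auxiliary variables included. This solution projects into the relative interior of the original spectrahedron. See Theorems~\ref{th:isolation} and~\ref{th:unique}.
\smallskip

\noindent
3. A second version of the game applies to arbitrary real data, which are simply copied into a fixed payoff tensor of sufficiently large order. For fixed $m,n$ and data of bit size $\tau$, order $O(\log\tau)$ suffices, and order $\Omega(\sqrt{\log\tau})$ is necessary. See Theorems~\ref{th:main}(b) and~\ref{th:lower}.
\smallskip

Section~\ref{se:notation} fixes the notation. In Sections~\ref{se:games}--\ref{se:unique} we turn a solvable linear matrix inequality into a game with a unique equilibrium. Section~\ref{se:equivalence} applies this to SDPs, Section~\ref{se:lower} contains the lower bound, and Section~\ref{se:outlook} lists open questions.

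\section{Notation}\label{se:notation}

Let $\sym_N$ be the space of real symmetric $N\times N$-matrices, with the Frobenius scalar product and norm, and let $\cX_N=\{W\in\sym_N : W\succeq0,\ \tr W=1\}$. A \emph{symmetric game of order $N$} is given by a tensor $Q$ with $Q_{ijkl}=Q_{jikl}=Q_{ijlk}=-Q_{klij}$. The players choose $W,W'\in\cX_N$, and the second pays to the first
\[
p(W,W')=\sum_{i,j,k,l}W_{ij}Q_{ijkl}W'_{kl}=\langle Q(W),W'\rangle,
\]
where $Q(W)_{kl}=\sum_{i,j}W_{ij}Q_{ijkl}$. The value is zero, and $W\in\cX_N$ is optimal, for either player, if and only if $Q(W)\succeq0$ \cite[Section~5]{itt}. The Nash equilibria are the pairs of optimal strategies.

A \emph{system} is a finite list of linear matrix inequalities (LMIs) and linear equations in real variables. Using diagonal blocks, we can write it as one LMI $F(x)=F_0+\sum_i x_iF_i\succeq0$, and we then call the system $F$. In a \emph{system with parameters} $a=(a_1,\dots,a_s)$, where $s\ge0$, the coefficients are integer polynomials in $a$ of degree at most one. Its \emph{length} is the length of its dense binary encoding. A rational number has \emph{bit size} at most $\tau$, for an integer $\tau\ge1$, if its numerator and denominator have absolute value at most $2^\tau$. Each occurrence of $\poly$ stands for a fixed polynomial.

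We write $\aff S$ and $\ri S$ for the affine hull and the relative interior of a convex set $S$. A point $z\in S$ lies in $\ri S$ if and only if for every $z'\in S$ there is an $\varepsilon>0$ with $z+\varepsilon(z-z')\in S$. A linear map sends $\ri S$ onto the relative interior of the image of $S$ \cite[Theorems~6.4 and~6.6]{rockafellar}.

For $M\in\sym_N$, let $M=M_+-M_-$ be the decomposition into positive and negative parts. Then $M_-$ is the only matrix $Y$ with
\begin{equation}\label{eq:moreau}
Y\succeq0,\qquad M+Y\succeq0,\qquad\langle Y,M+Y\rangle=0 .
\end{equation}
The function $\frac12\|M_-\|^2$ is half the squared distance to the positive semidefinite cone. It is convex and differentiable, with gradient $-M_-$.

We use Cauchy's bound, by which the roots of $\sum_{i\le e}f_iT^i$ with $f_e\ne0$ have absolute value less than $1+\max_i|f_i/f_e|$. We also use effective quantifier elimination.

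\begin{thm}[{\cite[Theorem~14.16]{bpr}}]\label{th:qe}
Consider a prenex formula over $\R$ with $l\ge1$ free variables and $\omega\le3$ quantifier blocks of sizes $k_1,\dots,k_\omega$. Let its polynomials have degree at most $\delta$, where $\delta\ge2$, and integer coefficients of bit size at most $\tau$. Then it is equivalent to a quantifier-free formula whose polynomials have degree at most $\delta^{O(k_1\cdots k_\omega)}$ and integer coefficients of bit size at most $\tau\delta^{O(lk_1\cdots k_\omega)}$.
\end{thm}

\section{Symmetric games with prescribed optimal strategies}\label{se:games}

The optimal strategies of a zero-sum game form a spectrahedron \cite[Theorem~4.1]{itt}. We need a converse in which the game has no optimal strategies besides the prescribed ones. In particular, no entry of a strategy may be left undetermined.

\begin{lemma}\label{le:game}
Let $H_{ij}\in\sym_r$ for $1\le i\le r$, $1\le j\le q$, and assume that
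\[
\mathcal Z=\{Z\in\cX_r : \langle H_{ij},Z\rangle=0\text{ for all }i,j\}
\]
is nonempty. Then $\{\diag(Z,0):Z\in\mathcal Z\}$ is the set of optimal strategies of a symmetric game of order $r+q$. Up to sign, each entry of its payoff tensor is $0$, $1$ or an entry of some $H_{ij}$.
\end{lemma}

\begin{proof}
Write strategies as $W=\left(\begin{smallmatrix}Z&B\\B^T&V\end{smallmatrix}\right)$ with $Z\in\sym_r$, and let $h(Z)=(\langle H_{ij},Z\rangle)_{i,j}\in\R^{r\times q}$. Define $p(W,W')=g(W,W')-g(W',W)$, where
\[
g(W,W')=\tr(Z)\tr(V')+2\langle h(Z),B'\rangle .
\]
In every nonzero entry of the tensor of $g$, the first index pair lies in the upper left block and the second does not. The two terms of $p$ therefore have disjoint supports, which gives the claim on the entries. We have
\[
Q(W)=\begin{pmatrix}-\tr(V)I_r-2\sum_{i,j}B_{ij}H_{ij}&h(Z)\\h(Z)^T&\tr(Z)I_q\end{pmatrix}.
\]
For $Z^*\in\mathcal Z$, the strategy $W^*=\diag(Z^*,0)$ is optimal, since $Q(W^*)=\diag(0,I_q)$. Conversely, if $W$ is optimal, then $0\le p(W,W^*)=-\tr V$. Hence $V=0$ and $B=0$. The upper left block of $Q(W)\succeq0$ then vanishes, which forces $h(Z)=0$.
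\end{proof}

\section{Isolating a point of a spectrahedron}\label{se:isolation}

Let $S=\{x\in\R^d:F(x)\succeq0\}$ be nonempty, where $d\ge1$. It may be unbounded, and its dimension is unknown. To single out a point of $S$, it is natural to minimize a strictly convex function plus a penalty. This need not give a point of $S$ when Lagrange multipliers are missing, see \cite{ft}.

\begin{example}
Let $F(x)$ have the diagonal blocks $\left(\begin{smallmatrix}0&x_1-1\\x_1-1&1\end{smallmatrix}\right)$ and $(x_2)$, so that $S=\{1\}\times\R_+$. For $x_2\ge0$ we have $\|F(x)_-\|\le(x_1-1)^2$. Thus the minimizer of $\|x\|^2+\beta\|F(x)_-\|$ lies outside $S$ for every $\beta>0$.
\end{example}

We use penalty problems only to approximate a point of $\ri S$. We then fix exactly $\dim S$ coordinates at their approximate values and let the LMI determine the others. The penalty problems themselves select these coordinates, by producing tolerances $\rho_i$ which vanish precisely for the selected indices.

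Let $\alpha,\beta>0$. For $1\le i\le d$ and $u=(x,x',\rho)\in\R^d\times\R^d\times\R$, write the conditions
\begin{equation}\label{eq:probe}
F(x)\succeq0,\quad F(x')\succeq0,\quad x_j=x'_j\ \ (j<i),\quad \alpha(\rho+x_i-x'_i)\ge1
\end{equation}
as one block diagonal LMI $\Phi_i(u)\succeq0$. Let $L_i$ be the linear part of $\Phi_i$, let $L_i^*$ be its adjoint, and let $e=(0,0,1)$. Consider the following conditions on $u$ and a symmetric matrix $Y$:
\begin{equation}\label{eq:kkt}
\begin{gathered}
\rho\ge0,\quad u+\alpha e-\beta L_i^*(Y)\in\R_+e,\quad Y\succeq0,\quad\beta\Phi_i(u)+Y\succeq0,\\
\|u\|^2+\|Y\|^2+\alpha\rho+\beta\langle\Phi_i(0),Y\rangle\le0 .
\end{gathered}
\end{equation}
They form a system, because an inequality $\|w\|^2\le\lambda$ is equivalent to $\left(\begin{smallmatrix}I&w\\w^T&\lambda\end{smallmatrix}\right)\succeq0$.

The \emph{isolating system} $\cI(F)$ consists of \eqref{eq:kkt} for $i=1,\dots,d$, in separate variables $u^{(i)}=(x^{(i)},x'^{(i)},\rho_i)$ and $Y^{(i)}$, together with the following conditions on $\mu,z\in\R^d$:
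\begin{equation}\label{eq:select}
2d\mu=\sum_{i=1}^d\big(x^{(i)}+x'^{(i)}\big),\quad F(z)\succeq0,\quad|z_i-\mu_i|\le\rho_i\ \ (1\le i\le d).
\end{equation}

\begin{thm}\label{th:isolation}
Let $S\ne\emptyset$. If $\alpha$ is sufficiently large, and $\beta$ is sufficiently large depending on $\alpha$, then $\cI(F)$ has exactly one solution, and this solution satisfies $z\in\ri S$.
\end{thm}

We first identify the solutions of \eqref{eq:kkt}. Put
\[
\psi(u)=\tfrac12\|u\|^2+\alpha\rho,\qquad\varphi_i(u)=\psi(u)+\tfrac12\beta^2\|\Phi_i(u)_-\|^2 .
\]

\begin{lemma}\label{le:kkt}
For all $\alpha,\beta>0$, the system \eqref{eq:kkt} has exactly one solution $(u,Y)$, and $u$ is the minimizer of $\varphi_i$ on the half-space $\rho\ge0$.
\end{lemma}

\begin{proof}
Let $g=u+\alpha e-\beta L_i^*(Y)$. The left-hand side of the last inequality in \eqref{eq:kkt} equals
\[
\langle g,u\rangle+\langle Y,\beta\Phi_i(u)+Y\rangle .
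\]
Under the other conditions both summands are nonnegative, so the inequality says that both vanish. By \eqref{eq:moreau}, the system is therefore equivalent to
\[
Y=\beta\Phi_i(u)_-,\quad\rho\ge0,\quad g\in\R_+e,\quad\langle g,u\rangle=0 .
\]
For this $Y$ we have $g=\nabla\varphi_i(u)$. The last three conditions then characterize the minimizers of $\varphi_i$ on the half-space. By strong convexity there is exactly one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:isolation}]
By Lemma~\ref{le:kkt}, all variables except $z$ have uniquely determined values. We show that exactly one $z$ satisfies \eqref{eq:select}.

Since $S-S$ is convex and symmetric, the linear space parallel to $\aff S$ is $\mathcal D=\R_+(S-S)$. The \emph{leading index} of a nonzero vector is the position of its first nonzero coordinate. Let $J$ be the set of leading indices of the nonzero vectors in $\mathcal D$. A basis in echelon form shows that $|J|=\dim S$ and that the coordinate projection $\aff S\to\R^J$ is an affine bijection.
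\smallskip

\emph{Step 1: For large $\alpha$, we have $\rho_i=0$ for all $i\in J$ and all $\beta>0$.}
Let $i\in J$. Choose $x,x'\in S$ with $x_j=x_j'$ for $j<i$ and $x_i-x_i'=2\delta>0$, and put $u^*=(x,x',-\delta)$. For large $\alpha$, this point satisfies \eqref{eq:probe} and
\[
\varphi_i(u^*)=\tfrac12\|u^*\|^2-\alpha\delta<0,
\]
independently of $\beta$. If $\rho_i$ were positive, then $u^{(i)}$ would be a local, hence global, minimizer of the convex function $\varphi_i$ on $\R^{2d+1}$. This is impossible, since $\varphi_i\ge0$ on the half-space $\rho\ge0$. From now on, fix an $\alpha$ which is large enough for all $i\in J$.
\smallskip

\emph{Step 2: The limit $\beta\to\infty$.}
For each $i$, the closed convex set $T_i=\{u:\Phi_i(u)\succeq0,\ \rho\ge0\}$ contains $(x,x,1/\alpha)$ for every $x\in S$. Let $\bar u^{(i)}=(\bar x^{(i)},\bar x'^{(i)},\bar\rho_i)$ be the unique minimizer of $\psi$ on $T_i$. We have $\varphi_i(u^{(i)})\le\psi(\bar u^{(i)})$. Hence $u^{(i)}$ remains bounded as $\beta\to\infty$, and each accumulation point lies in $T_i$ and has $\psi$-value at most $\psi(\bar u^{(i)})$. Thus $u^{(i)}\to\bar u^{(i)}$.

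For $i\notin J$, the vector $\bar x^{(i)}-\bar x'^{(i)}\in\mathcal D$ vanishes in the coordinates $j<i$, and therefore also in coordinate $i$. So \eqref{eq:probe} gives
\begin{equation}\label{eq:slack}
\bar\rho_i\ge1/\alpha\qquad(i\notin J).
\end{equation}
For $i\in J$, Step~1 gives $\bar\rho_i=0$, and then $\bar x^{(i)}-\bar x'^{(i)}$ has leading index $i$ by \eqref{eq:probe}. These $|J|$ differences form a basis of $\mathcal D$. Consequently, the $2d$ points $\bar x^{(i)},\bar x'^{(i)}\in S$ affinely span $\aff S$. Their barycenter $\bar\mu=\lim_{\beta\to\infty}\mu$ lies in the relative interior of their convex hull, and thus in $\ri S$.
\smallskip

\emph{Step 3: The point $z$.}
Let $z^*$ be the point of $\aff S$ with $z_i^*=\mu_i$ for $i\in J$. By Step~1, no other point can satisfy \eqref{eq:select}. As $\beta\to\infty$, we have $z^*\to\bar\mu$. Hence $z^*\in\ri S$ for large $\beta$. Moreover $z^*-\mu\to0$, so \eqref{eq:slack} gives $|z_i^*-\mu_i|\le\rho_i$ for $i\notin J$ and large $\beta$. Thus $z^*$ satisfies \eqref{eq:select}.
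\end{proof}

\section{Semidefinite games with a unique Nash equilibrium}\label{se:unique}

A \emph{template} in the parameters $a_1,\dots,a_s$ is the payoff tensor of a symmetric game whose entries are among the symbols $0,\pm1,\pm a_1,\dots,\pm a_s$.

\begin{thm}\label{th:unique}
Given a system $F$ of length $\ell$ with parameters $a$ and an integer $k\ge1$, one can compute in time $\poly(\ell,k)$ a template of order at most $k\poly(\ell)$ and a list of matrix positions with the following property.

Let $a\in\R^s$ be such that the solution set $S$ of $F$ is nonempty. For all sufficiently large $k$, the game has exactly one optimal strategy $W$, we have $W_{11}>0$, and the listed entries of $W/W_{11}$ form a point of $\ri S$. If the $a_j$ are rational of bit size at most $\tau$, then this holds for all $k\ge\poly(\ell)+\log_2\tau$.
\end{thm}

We must choose $\alpha$ and $\beta$ and express them by small coefficients. The next two lemmas adapt \cite[Theorems~5.1 and~5.3]{bls}. The additional requirement here is that every auxiliary variable has a unique value.

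The coefficients of $\cI(F)$ are integer polynomials of degree at most two in $(a,\alpha,\beta)$. Add a variable $t$ with the equation $t=1$, and multiply all other constant terms by $t$. Then evaluate every linear form step by step, with a new variable for each intermediate result and for each entry of an LMI. Integer multiples are obtained by doubling and adding. This gives, in time $\poly(\ell)$, a system $\cE$ which consists of $t=1$, of LMIs whose entries are variables, and of equations of the forms
\[
w=0,\quad w=w',\quad w=w'+w'',\quad w=\lambda w'\quad(\lambda\in\{a_1,\dots,a_s,\alpha,\beta\}),
\]
where $w$ and $w'$ are different variables. The solutions of $\cE$ are the unique extensions of the solutions of $\cI(F)$.

Let $\Psi(a,\alpha,\beta,\gamma)$ be the following statement: $\cE$ has exactly one solution, all its coordinates lie in $[-\gamma,\gamma]$, and it satisfies $z\in\ri S$.

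\begin{lemma}\label{le:constants}
If $S\neq\emptyset$, then $\Psi\big(a,2^{2^k},2^{2^{2k}},2^{2^{3k}}\big)$ holds for all sufficiently large $k$. For rational $a$ of bit size at most $\tau$, it holds for all $k\ge\poly(\ell)+\log_2\tau$.
\end{lemma}

\begin{proof}
Express each condition $M\succeq0$ by $\exists R:M=RR^T$, and use the description of $\ri S$ from Section~\ref{se:notation}. Then $\Psi$ becomes an $\exists\forall\exists$-formula of degree at most three with $\poly(\ell)$ variables. The first block contains the solution, the second a competing solution and $z'$, and the third $\varepsilon$, each with its matrices $R$. By Theorem~\ref{th:qe}, the truth of $\Psi$ depends only on the signs of finitely many integer polynomials in $(a,\alpha,\beta,\gamma)$, whose degrees and bit sizes are bounded by an integer $\Delta=2^{\poly(\ell)}$.

Substitute the given $a$ and discard the polynomials which become identically zero. Order the monomials lexicographically, comparing first the exponents of $\gamma$, then those of $\beta$, then those of $\alpha$. For each remaining polynomial $f$, let $\epsilon_f$ be the sign of its leading coefficient. If $\alpha$, then $\beta$, and then $\gamma$ are chosen sufficiently large, every $f$ has sign $\epsilon_f$, and $\Psi$ holds by Theorem~\ref{th:isolation}. Hence $\Psi$ holds at all points where every $f$ has sign $\epsilon_f$.

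Let $K=2^k>\Delta$. The univariate polynomial $f(T,T^K,T^{K^2})$ has the same nonzero coefficients and the same leading coefficient as $f$. Its Cauchy bound is therefore independent of $k$, and its sign at $T=2^K$ is $\epsilon_f$ once $2^K$ exceeds this bound. This proves the first claim.

For rational $a$, multiply $f$ by the $\Delta$-th power of the product of the denominators of the $a_j$. The coefficients become integers of absolute value at most
\[
(\Delta+1)^s\,2^\Delta\,2^{s\tau\Delta}\le2^{(2s+1)\tau\Delta}.
\]
So $2^k>(2s+1)\tau\Delta$ suffices.
\end{proof}

Let $\Gamma_k$ be the homogeneous system
\begin{gather*}
P_j=\begin{pmatrix}\sigma&\xi_{j-1}\\\xi_{j-1}&\xi_j\end{pmatrix}\succeq0,\quad
R_j=\begin{pmatrix}\zeta_j&\eta_{j-1}\\\eta_{j-1}&-2\eta_j\end{pmatrix}\succeq0\quad(1\le j\le k),\\
\zeta_1+\dots+\zeta_k+2\xi_k+4\eta_0=0,
\end{gather*}
where $\xi_0$ abbreviates $2\sigma$ and $\eta_k$ abbreviates $-\sigma$. We call $\sigma$ its \emph{input} and $\xi_k$ its \emph{output}.

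\begin{lemma}\label{le:gadget}
For each input $\sigma\ge0$, the system $\Gamma_k$ has exactly one solution. Its output is $2^{2^k}\sigma$.
\end{lemma}

\begin{proof}
Let $\sigma=1$. By telescoping, the linear equation reads $\sum_j\langle P_j,R_j\rangle=0$. Every solution thus has $P_jR_j=0$, which implies
\[
\zeta_j=-\xi_{j-1}\eta_{j-1},\qquad\eta_{j-1}=2\xi_{j-1}\eta_j,\qquad\xi_{j-1}\eta_{j-1}=2\xi_j\eta_j .
\]
From $\xi_0=2$ and $P_j\succeq0$ we get $\xi_j\ge2$ for all $j$. Since $\eta_k=-1$, the second equation shows that all $\eta_j$ are negative. The last two equations give $\xi_j=\xi_{j-1}^2$, and now all variables are determined. Conversely, for these values $P_j=vv^T$ and $R_j=-2\eta_j\tilde v\tilde v^T$ with the orthogonal vectors $v=(1,\xi_{j-1})^T$ and $\tilde v=(\xi_{j-1},-1)^T$. So they form a solution.

The case $\sigma>0$ follows by scaling. A solution with input $0$ can be added to the unique solution with input $1$, so it is zero.
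\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unique}]
We modify $\cE$ as follows.
\begin{enumerate}
\item Add the LMI $t\ge0$ and a copy of $\Gamma_{3k}$ with input $t$. Call its output $\gamma$.
\item For every variable $w$ of $\cE$, add the LMI $\left(\begin{smallmatrix}\gamma&w\\w&\gamma\end{smallmatrix}\right)\succeq0$.
\item For every equation $w=\alpha w'$, add a variable $\sigma=\gamma+w'$ and two copies of $\Gamma_k$, with inputs $\sigma,\gamma$ and outputs $w^+,w^-$, respectively. Replace the equation by $w=w^+-w^-$. Treat the equations $w=\beta w'$ likewise, using $\Gamma_{2k}$.
\end{enumerate}
By (1) and (2), all inputs are nonnegative. By Lemma~\ref{le:gadget}, the solutions of the new system correspond bijectively to those solutions of $\cE$, for $\alpha=2^{2^k}$ and $\beta=2^{2^{2k}}$, whose coordinates have absolute value at most $2^{2^{3k}}$. For $k$ as in Lemma~\ref{le:constants}, there is exactly one, and it has $z\in\ri S$.

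Collect all LMIs in a block diagonal matrix $Z_0$ with first block $(t)$. Every variable occurs as an entry of $Z_0$. Identify it with one such entry, and identify $t$ with the entry $(1,1)$. Regard $Z_0$ as a matrix variable and prescribe each of its remaining entries by an equation. The system then consists of $Z_0\succeq0$, $(Z_0)_{11}=1$, and homogeneous equations in the entries on and above the diagonal. Each coefficient is an integer of absolute value at most $4$ or one of the $\pm a_j$.

To remove the larger integers, pass to $Z=\diag(Z_0,\dots,Z_0)\in\sym_r$ with eight copies. This shape is enforced by equations $\langle H,Z\rangle=0$ in which $H$ has entries $0,\pm1$. Multiply each of the earlier homogeneous equations by two. A term $2c\,(Z_0)_{ij}$ with an integer $c$ can be spread over $|c|$ copies if $i\ne j$, using both symmetric positions, and over $2|c|$ copies if $i=j$. If $c$ is a signed parameter, one or two copies suffice. Thus all homogeneous equations take the form $\langle H,Z\rangle=0$, where $H$ has entries among $0,\pm1,\pm a_1,\dots,\pm a_s$.

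These equations have exactly one positive semidefinite solution $Z^*$ with $Z^*_{11}=1$. A positive semidefinite solution with $Z_{11}=0$ can be added to $Z^*$, so it is zero. Hence $Z^*/\tr Z^*$ is the only solution in $\cX_r$.

We have $r\le k\poly(\ell)$, and there are $O(r^2)+\poly(\ell)$ equations. After padding with zero equations, they fill an $r\times q$-array with $q\le k\poly(\ell)$. Lemma~\ref{le:game} now gives a template whose only optimal strategy satisfies $W/W_{11}=\diag(Z^*,0)$. We list the positions of $z_1,\dots,z_d$. The whole construction takes time $\poly(\ell,k)$ and does not use the values of the parameters.
\end{proof}

\section{The equivalence of semidefinite zero-sum games and semidefinite programs}\label{se:equivalence}

It remains to write down a system which is always solvable and whose solutions solve a given SDP. We use Ramana's exact duality.

For a system $F$, let $r$ be the order of $\diag(1,F(x))$, and let $f$ be an affine function of $x$. The system $\cR(F,f)$ has the variables $U_j,V_j\in\sym_r$ and $B_j\in\R^{r\times r}$ for $1\le j\le r+1$. With $B_0=0$, it reads
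\[
\begin{pmatrix}U_j&B_j\\B_j^T&V_j\end{pmatrix}\succeq0,\quad
\big\langle\diag(1,F(x)),\,U_j+B_{j-1}+B_{j-1}^T\big\rangle\equiv
\begin{cases}0,&j\le r,\\f(x),&j=r+1.\end{cases}
\]
Here $\equiv$ means that the two affine functions have the same coefficients, so $x$ is not a variable of $\cR(F,f)$. The next lemma is Ramana's theorem \cite{ramana} in a convenient form. We include the proof by facial reduction, which goes back to \cite{rtw}.

\begin{lemma}\label{le:ramana}
\emph{(a)} $F$ is unsolvable if and only if $\cR(F,-1)$ is solvable.

\emph{(b)} If $F$ is solvable, then $f\ge0$ on its solution set if and only if $\cR(F,f)$ is solvable.
\end{lemma}

\begin{proof}
The block matrix is positive semidefinite for some $V_j$ if and only if $U_j\succeq0$ and $\im B_j\subseteq\im U_j$. Suppose that $\cR(F,f)$ is solvable and $M=\diag(1,F(x))\succeq0$. If $MB_{j-1}=0$ and $j\le r$, then $\langle M,U_j\rangle=0$, so $MU_j=0$ and $MB_j=0$. By induction, $f(x)=\langle M,U_{r+1}\rangle\ge0$. This proves both ``if'' statements.

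For the converses, let $\hat F(t,x)=\diag(t,\,tF_0+\sum_ix_iF_i)$, and let $\hat f(t,x)$ be the linear function with $\hat f(1,x)=f(x)$, where $f=-1$ in (a). Then $\hat f\ge0$ wherever $\hat F\succeq0$. In (a), this holds because $\hat F\succeq0$ forces $t=0$. In (b), it holds for $t>0$ by scaling, and for $t=0$ by adding small multiples of $(1,x^0)$ for a solution $x^0$.

Let $\cL=\im\hat F$. For $U\succeq0$, let $\sym(U)$ be the space of symmetric matrices with image in $\ker U$. Then
\[
U\in\sym(U)^\perp=\{B+B^T:\im B\subseteq\im U\}.
\]
Call $U$ \emph{final} if $\cL\cap\sym(U)$ contains a matrix which is positive definite on $\ker U$. This includes the case $\ker U=\{0\}$.

Put $U_0=0$ and let $1\le j\le r$. If $U_{j-1}$ is not final, separation in $\sym(U_{j-1})$ gives a nonzero $P\succeq0$ in this space which is orthogonal to $\cL\cap\sym(U_{j-1})$. If $U_{j-1}$ is final, let $P=0$. In both cases $U_j:=U_{j-1}+P$ lies in $\cL^\perp+\sym(U_{j-1})^\perp$. So the $j$-th identity holds for some $B_{j-1}$ with $\im B_{j-1}\subseteq\im U_{j-1}$. The rank increases until a final matrix is reached, and hence $U_r$ is final.

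On the subspace $D=\hat F^{-1}(\sym(U_r))$, the constraint $\hat F\succeq0$ satisfies Slater's condition in $\sym(U_r)$. Conic duality gives $U_{r+1}\succeq0$ such that $\hat f-\langle\hat F(\cdot),U_{r+1}\rangle$ vanishes on $D$. This difference therefore equals $\langle\hat F(\cdot),M'\rangle$ for some $M'\in\sym(U_r)^\perp$, which provides $B_r$. Finally, take $B_{r+1}=0$.
\end{proof}

Consider a program $v^*=\inf\{c^Tx:F(x)\succeq0\}$. We say that it has \emph{type} 1 if it is infeasible, type 2 if $v^*=-\infty$, type 3 if $v^*$ is finite and attained, and type 4 if $v^*$ is finite and not attained.

Let $\Lambda=\cR(F,c^Tx-v)$, with $v$ as an additional variable. If $F$ is solvable, then $v$ extends to a solution of $\Lambda$ if and only if $v\le v^*$. Let $\Lambda'$ be a copy of $\Lambda$ with $v'$ in place of $v$, and let $\Lambda^*=\cR(\Lambda',v-v')$, again with $v$ as a variable. If $v^*$ is finite, then $v$ extends to a solution of $\Lambda^*$ if and only if $v\ge v^*$. Define the systems
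\[
\begin{array}{ll}
\Sigma_1:&\cR(F,-1),\\
\Sigma_2:&F(x)\succeq0,\quad\cR(\Lambda,-1),\\
\Sigma_3:&F(x)\succeq0,\quad\Lambda,\quad F(x')\succeq0,\quad c^Tx'=v,\\
\Sigma_4:&F(x)\succeq0,\quad\Lambda,\quad\Lambda^*,\quad\cR(\Sigma_3,-1),
\end{array}
\]
where each Ramana system has its own matrix variables. By Lemma~\ref{le:ramana}, $\Sigma_j$ is solvable if and only if the program has type $j$. In its solutions, $x$ ranges over the feasible set, $x'$ ranges over the set of optimal solutions, and $v=v^*$, as far as these variables occur. A solution of $\Sigma_j$ certifies the type and the value, by the elementary first paragraph of the proof above.

Both (P) and (D) have this form, with coefficients that are integer polynomials of degree at most one in the entries of $A_1,\dots,A_m,b,C$. For (D) we minimize $-b^Ty$, and restore the sign of the value by one more variable.

\begin{definition}
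A \emph{complete solution} of a program of type $j$ consists of
\begin{enumerate}
\item the $j$-th unit vector $\theta\in\R^4$ and a solution of $\Sigma_j$,
\item for $j\ge2$, a relative interior point of the feasible set,
\item for $j\ge3$, the optimal value,
\item for $j=3$, a relative interior point of the set of optimal solutions.
\end{enumerate}
A symmetric game \emph{resolves} the pair (P), (D) if it has exactly one Nash equilibrium $(W,W)$, if $W_{11}>0$, and if complete solutions of (P) and of (D) appear as entries of $W/W_{11}$. The positions of the vectors $\theta$, and those of the other items for each type, are specified with the game.
\end{definition}

The solution in (4) maximizes the rank of $F$ among the optimal solutions. In particular, one obtains a strictly complementary pair whenever (P) and (D) have one. Our main result is the following.

\begin{thm}\label{th:main}
\emph{(a)} There is a polynomial-time algorithm which, for every pair \emph{(P), (D)} with rational data, computes a symmetric semidefinite zero-sum game that resolves the pair and whose payoff tensor has entries in $\{-1,0,1\}$.

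\emph{(b)} For all $m,n,k\ge1$, one can compute in time $\poly(m,n,k)$ a template of order at most $k\poly(m,n)$ in the entries of $A_1,\dots,A_m,b,C$, with the following property. For any real data, the game resolves \emph{(P), (D)} for all sufficiently large $k$. For rational data of bit size at most $\tau$, it does so for all $k\ge\poly(m,n)+\log_2\tau$.
\end{thm}

\begin{proof}
For one program, write $\Sigma_1,\dots,\Sigma_4$ in disjoint variables. As is usual in disjunctive programming, multiply the constant terms of $\Sigma_j$ by a new variable $\theta_j\ge0$, and require $\theta_1+\dots+\theta_4=1$. If $\theta_j>0$ in a solution, then division by $\theta_j$ solves $\Sigma_j$. Thus $\theta$ is the unit vector of the true type $j$. Conversely, every solution of this $\Sigma_j$ extends to the combined system, by setting the variables of the other three systems to zero.

Let $\Sigma$ be the union of the combined systems for (P) and (D), in disjoint variables. It is solvable for all real data. Its solution set projects onto the feasible sets and onto the sets of optimal solutions, whenever these are nonempty. Since projections preserve relative interiors, every relative interior point of the solution set contains complete solutions of both programs.

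The construction $\cR$ takes polynomial time, and the coefficients of $\cR(F,f)$ are integer affine combinations of those of $F$ and $f$. It is applied a bounded number of times. Hence $\Sigma$ is a system of length $\poly(m,n)$ whose parameters are the data, and (b) follows from Theorem~\ref{th:unique}.

For (a), substitute the data into $\Sigma$ and clear the denominators in each constraint. This gives a solvable system without parameters, whose length $\ell$ is polynomial in the input length. Apply Theorem~\ref{th:unique} with $s=0$, $\tau=1$ and $k=\poly(\ell)$.
\end{proof}

The opposite reduction, from games to SDPs, is \cite[Theorem~4.1]{itt}. For the decision problems we obtain the following.

\begin{cor}
Semidefinite feasibility is equivalent, under polynomial-time many-one reductions, to the following problem. Given a symmetric game with payoffs in $\{-1,0,1\}$ that is promised to have a unique optimal strategy $W$, and a position $(i,j)$, decide whether $W_{ij}=0$.
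\end{cor}

\begin{proof}
The program (P) is feasible if and only if its $\theta_1$ vanishes. Conversely, the conditions $W\in\cX_N$, $Q(W)\succeq0$, $W_{ij}=0$ form a system.
\end{proof}

\begin{example}
Consider the following standard pair with a duality gap:
\begin{gather*}
\inf\{X_{22}:-X_{11}\ge0,\ X_{22}+2X_{13}\ge1,\ X\in\sym_3,\ X\succeq0\},\\
\sup\left\{y_2:\begin{pmatrix}y_1&0&-y_2\\0&1-y_2&0\\-y_2&0&0\end{pmatrix}\succeq0,\ y\ge0\right\}.
\end{gather*}
Feasibility forces $X_{13}=0$ and $y_2=0$, so the optimal values are $1$ and $0$. Both programs are feasible and their values differ. Hence every optimal strategy of the game in \cite{itt} falls into the exceptional case, and the constraint qualification of \cite{eitt} fails. The equilibrium in Theorem~\ref{th:main} reports type~3 for both programs and the values $1$ and $0$. It also contains an optimal $X$ of rank two and an optimal $y=(y_1,0)$ with $y_1>0$.
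\end{example}

\section{A lower bound for the order of templates}\label{se:lower}

Dantzig's game is a template whose order depends only on $m$ and $n$. In Theorem~\ref{th:main}(b), the order also grows with the bit size. We show that some growth is unavoidable, already for the constraints $x\ge0$, $-x\ge a$ with objective zero. This program has type~3 for $a=0$ and type~1 for $a>0$. A template which resolves it for $a=0$ and for $a=2^{-\tau}$ satisfies the following hypothesis at the position of $\theta_3$.

\begin{thm}\label{th:lower}
Consider a template of order $N$ in one parameter $a$, and a position $(i,j)$. Suppose that $W_{ij}\ne0$ for every optimal strategy when $a=0$, and $W_{ij}=0$ for some optimal strategy when $a=2^{-\tau}$. Then $N\ge c\sqrt{\log_2\tau}$ for an absolute constant $c>0$.
\end{thm}

\begin{proof}
Let $T$ be the set of all $a\ge0$ for which some $W\in\cX_N$ satisfies $Q(W)\succeq0$ and $W_{ij}=0$. It is closed, because $\cX_N$ is compact. So it has a least element $a_0$, and $0<a_0\le2^{-\tau}$.

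Writing $W$ and $Q(W)$ in the form $RR^T$ describes $T$ by an existential formula with $O(N^2)$ variables, degree two and integer coefficients bounded by an absolute constant. By Theorem~\ref{th:qe}, $T$ has a quantifier-free description with coefficients of bit size $2^{O(N^2)}$. The boundary point $a_0$ is a root of one of the nonzero polynomials in this description. Cauchy's bound for the reciprocal polynomial gives $2^\tau\le1/a_0\le2^{2^{O(N^2)}}$.
\end{proof}

In particular, no single template resolves all real programs of a given format.

\section{Outlook and open questions}\label{se:outlook}

Theorem~\ref{th:main} concerns exact equilibria. The entry $W_{11}$ is doubly exponentially small, so the theorem does not turn approximation algorithms for games into a polynomial-time algorithm for semidefinite feasibility. We have also made no attempt to minimize the degrees of the polynomials, and it would be useful to have a much smaller game.

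The equilibrium is unique, but we do not show that $W+Q(W)$ is positive definite. Can strict complementarity of the game be achieved as well? Finally, for fixed $m$ and $n$, our bounds on the order of a template leave a gap between $\sqrt{\log\tau}$ and $\log\tau$.

\end{document}
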